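\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,natbib,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\allowdisplaybreaks

\begin{document}

\title{Sharp LP Rounding and an Efficient Approximation Scheme for Recoverable Robust Single Machine Scheduling Under Interval Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In recoverable robust single machine scheduling under interval uncertainty, $n$ jobs with non-negative first and second-stage processing times are sequenced twice. The combined sum of completion times is to be minimised, and at most $k$ jobs may change position. Bold and Goerigk gave a 2-approximation running in $O(n\log n)$ time, and their experiments suggested that the LP gap of their formulation never exceeds 20\%.

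We prove that the integrality gap is exactly $6/5$, and that its worst-case value for a given $k\ge1$ is $1+\Theta(k^{-2/3})$. One polynomial time rounding algorithm achieves both bounds. From it we derive a $(1+\varepsilon)$-approximation that uses $O(n\log n)+2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$ arithmetic operations. We also show that no fully polynomial time approximation scheme exists unless P${}={}$NP.
\end{abstract}

\section{Introduction}

We study a two-stage version of the scheduling problem $1||\sum C_j$. Each job $j\in N=\{1,\dots,n\}$ has rational processing times $p_j\ge0$ in the first stage and $q_j\ge0$ in the second. One schedule is needed for each stage, and the two must agree in at least $\Delta$ positions. This is the recoverable robust problem, in the sense of \cite{liebchen}, in which the second-stage duration of job $j$ lies in an interval with upper end $q_j$. \cite{bold} introduced the problem and formulated it as
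\begin{align*}
\min\ &\sum_{i\in N}\sum_{j\in N}(n+1-i)(p_jx_{ij}+q_jy_{ij})\tag{RecSMSP}\label{rec}\\
\text{s.t. }&\sum_{l\in N}x_{il}=\sum_{l\in N}x_{li}=\sum_{l\in N}y_{il}=\sum_{l\in N}y_{li}=1&&\forall i\in N\\
&z_{ij}\le x_{ij},\quad z_{ij}\le y_{ij}&&\forall i,j\in N\\
&\sum_{i\in N}\sum_{j\in N}z_{ij}\ge\Delta,\qquad \bm x,\bm y,\bm z\in\{0,1\}^{n\times n}.
\end{align*}
Here $x_{ij}$ and $y_{ij}$ indicate that job $j$ takes position $i$ in the first and second stage, respectively. We write $k=n-\Delta$ for the number of jobs that may move, $\OPT$ for the optimal value, and $\LP$ for the value of the linear relaxation.

The main theorem of \cite{bold} is that sorting by $p_j+q_j$ in both stages is a 2-approximation, and this factor is tight for that rule. We know of no better published guarantee. The same paper reports instances with $\OPT/\LP=6/5$ and suggests, on experimental evidence, that this is the worst case.

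Intersection constraints have been examined for several other problems. Polynomial time algorithms exist for selection \citep{kasperski}, spanning trees \citep{hradovich} and matroid bases \citep{lendl}, and \cite{goerigk} give approximation algorithms for the travelling salesman problem. For assignments with general costs, \cite{fischer} prove W[1]-hardness in both $\Delta$ and $k$. They also solve the case of one Monge and one anti-Monge matrix, which covers \eqref{rec} when $\bm p$ and $\bm q$ are oppositely ordered. \cite{armbruster} use linear programming to solve a different assignment problem with product costs and one cardinality constraint exactly.

Some of our tools are standard. The rounding step is the systematic sampling of \cite{madow}. Geometric rounding and the separate treatment of the largest jobs are common in approximation schemes for completion time objectives; see \cite{afrati} and \cite{schalekamp}.

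The paper proceeds as follows. Section~\ref{sec:prop} shows that the fractional jobs of a suitable optimal LP solution form two chains. Section~\ref{sec:round} uses this to round within a factor $\min\{6/5,\,1+22k^{-2/3}\}$ of $\LP$ for $k\ge1$, and shows that the constant $6/5$ and the exponent $2/3$ are best possible. Section~\ref{sec:scheme} replaces the factor 2 by $1+\varepsilon$, keeping the running time $O(n\log n)$ up to an additive term that is subexponential in $1/\varepsilon$. Section~\ref{sec:hard} shows that a polynomial dependence on $1/\varepsilon$ is impossible unless P${}={}$NP, and Section~\ref{sec:conc} concludes.

\section{Problem properties}\label{sec:prop}

Let $e_j=p_j+q_j$ and $W=\sum_je_j$. For a vector $s$ and $J\subseteq N$, put $s(J)=\sum_{j\in J}s_j$ and $\bar s=\bm1-s$. We write $\{p>a\}$ for $\{j:p_j>a\}$ and $s\{p>a\}$ for its $s$-weight, and similarly for other conditions. Sets are identified with their indicator vectors, so $S(J)=|S\cap J|$.

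Let $C(S)$ be the least cost when only the jobs in $S$, called \emph{free}, may move. The other jobs are \emph{fixed}. Then $\OPT=\min_{|S|\le k}C(S)$. \citet[Theorem~1]{bold} show that $C(S)$ is attained by the following \emph{sorted solution}. Sort the values $p_j$ and $q_j$ of the free jobs separately and add the two lists entrywise. Merge the result with the values $e_j$ of the fixed jobs to obtain $\ell_1(S)\ge\dots\ge\ell_n(S)$, and give entry $w$ the $w$-th position from the end. Thus
\begin{equation}\label{eq:cost}
C(S)=\sum_{w=1}^nw\,\ell_w(S)=\int_0^\infty\Phi(\nu_S(a))\,da,
\end{equation}
where $\Phi(x)=x(x+1)/2$ and $\nu_S(a)=|\{w:\ell_w(S)>a\}|$. Freeing more jobs cannot increase $C$, and the proof of their 2-approximation establishes the last inequality in
\begin{equation}\label{eq:two}
C(N)\le C(S)\le C(\emptyset)\le2C(N).
\end{equation}

We first describe the relaxation in similar terms. For $s\in[0,1]^N$ and $b\in\{0,\dots,n\}$, let
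\begin{equation}\label{eq:W}
\begin{aligned}
W_b(s)=\max\ &\textstyle\sum_j(p_ju_j+q_jv_j+e_jt_j)\\
\text{s.t. }&u(N)+t(N)\le b,\quad v(N)+t(N)\le b,\\
&0\le u\le s,\quad0\le v\le s,\quad0\le t\le\bar s.
\end{aligned}
\end{equation}
The function $W_b$ is concave and piecewise linear. Since the data are non-negative, some optimal solution has $u(N)=v(N)=b-t(N)$. Put $F(s)=\sum_{b=0}^{n-1}(W-W_b(s))$.

\begin{lemma}\label{lem:lp}
We have $\LP=\min\{F(s):s\in[0,1]^N,\ s(N)\le k\}$. For $S\subseteq N$, we have $W_b(S)=\ell_1(S)+\dots+\ell_b(S)$ and $F(S)=C(S)$.
\end{lemma}

\begin{proof}
The cost of a fractional solution is the sum, over $b=0,\dots,n-1$, of the processing time placed outside the last $b$ positions. Set $s_j=1-\sum_iz_{ij}$, so that $s(N)\le k$. Summing $\bm x-\bm z$, $\bm y-\bm z$ and $\bm z$ over the last $b$ positions gives a feasible solution of \eqref{eq:W}. The cost is therefore at least $F(s)$.

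Conversely, given $s$, arrange steps of width $s_j$ and height $p_j$ into a non-increasing step function. Do the same with heights $q_j$, and add the two functions. Merge the steps of the sum with steps of width $\bar s_j$ and height $e_j$ into a non-increasing function on $[0,n]$. Assigning the part above $[w-1,w]$ to position $n+1-w$ gives a fractional solution with $\sum z_{ij}=n-s(N)$. Among solutions of \eqref{eq:W} with $u(N)=v(N)=b-t(N)$, it is best to take the highest steps. Hence the last $b$ positions contain exactly $W_b(s)$, and the cost is $F(s)$. For integral $s$, this construction is the sorted solution.
\end{proof}

Section~\ref{sec:scheme} needs a slightly more general problem. Given $\mu_0,\dots,\mu_{n-1}\ge0$ and a face $\cQ$ of $[0,1]^N$, consider
\begin{equation}\label{eq:P}
\min\Big\{F_\mu(s)=\sum_{b=0}^{n-1}\mu_b(W-W_b(s))\ :\ s\in\cQ,\ s(N)\le k\Big\}.\tag{P}
\end{equation}
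The \emph{basic case} is $\mu=\bm1$ and $\cQ=[0,1]^N$. A \emph{minimal optimum} is an optimal solution with smallest $s(N)$. It can be found by solving two linear programs of polynomial size. Fix a minimal optimum $s$, call job $j$ \emph{fractional} if $0<s_j<1$, and let $\cB=\{b\ge1:\mu_b>0\}$.

Dualising the two capacity constraints of \eqref{eq:W} gives $W_b(s)=\min_{\alpha,\beta\ge0}D_b(s;\alpha,\beta)$, where
\[
D_b(s;\alpha,\beta)=b(\alpha+\beta)+\sum_js_j\big[(p_j-\alpha)^++(q_j-\beta)^+\big]+\sum_j\bar s_j(e_j-\alpha-\beta)^+.
\]
For multipliers $\alpha_b,\beta_b$, write $\tau_b=\alpha_b+\beta_b$. The coefficient of $s_j$ in $D_b$ is
\[
g_b(j)=(p_j-\alpha_b)^++(q_j-\beta_b)^+-(e_j-\tau_b)^+.
\]
It equals $\min\{|p_j-\alpha_b|,|q_j-\beta_b|\}$ if these two differences have opposite signs, and is zero otherwise. Also $g_b(j)\le e_j$.

\begin{lemma}\label{lem:dual}
There are $\lambda>0$ and non-negative, non-increasing sequences $(\alpha_b)_{b\in\cB}$ and $(\beta_b)_{b\in\cB}$ such that
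\begin{enumerate}
\item[(a)] $W_b(s)=D_b(s;\alpha_b,\beta_b)$ for all $b\in\cB$;
\item[(b)] $\sum_{b\in\cB}\mu_bg_b(j)=\lambda$ for every fractional job $j$.
\end{enumerate}
In the basic case with $\LP>0$, we can also ensure that $\lambda k\le\LP$.
\end{lemma}

\begin{proof}
Let $\lambda\ge0$ be a Lagrange multiplier for $s(N)\le k$, so that $s$ minimises $F_\mu(s')+\lambda s'(N)$ over $s'\in\cQ$. If $\lambda>0$, then $s(N)=k$, and in the basic case $\LP+\lambda k\le C(\emptyset)\le2C(N)\le2\LP$. If $\lambda=0$, then $s$ has the smallest sum among all minimisers of $F_\mu$ on $\cQ$. As $F_\mu$ is convex and piecewise linear, we may then replace $\lambda$ by any sufficiently small positive number.

Let $\mathcal L=\sum_{b\in\cB}\mu_bD_b(s';\alpha_b,\beta_b)-\lambda s'(N)$. By LP duality, $\max_{s'\in\cQ}\mathcal L$ attains its minimum over $\bm\alpha,\bm\beta\ge0$, and every minimiser forms a saddle point with $s$. This gives (a) and (b).

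Choose the minimiser with smallest $\sum_b\mu_b(\alpha_b^2+\beta_b^2)$. Suppose that $\alpha_b>\alpha_c$ and $\beta_b<\beta_c$. For small $\delta>0$, add $(-\delta,\delta)/\mu_b$ to $(\alpha_b,\beta_b)$ and $(\delta,-\delta)/\mu_c$ to $(\alpha_c,\beta_c)$. This preserves $\tau_b$ and $\tau_c$, and by convexity it does not increase $\mathcal L$ for any $s'$. It decreases the sum of squares, a contradiction. So the points $(\alpha_b,\beta_b)$ are pairwise comparable. Finally, (a) and weak duality give
\begin{equation}\label{eq:super}
W_c(s)\le W_b(s)+(c-b)\tau_b\qquad\forall b\in\cB,\ c\in\{0,\dots,n\}.
\end{equation}
Adding two such inequalities yields $(c-b)(\tau_b-\tau_c)\ge0$ for $b,c\in\cB$. Hence $\tau_b$ is non-increasing, and so are $\alpha_b$ and $\beta_b$.
\end{proof}

By (a) and complementary slackness in \eqref{eq:W}, for each $b\in\cB$ there is a number $T=u(N)$ with
\begin{equation}\label{eq:T}
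\begin{gathered}
s\{p>\alpha_b\}\le T\le s\{p\ge\alpha_b\},\qquad s\{q>\beta_b\}\le T\le s\{q\ge\beta_b\},\\
\bar s\{e>\tau_b\}\le b-T\le\bar s\{e\ge\tau_b\}.
\end{gathered}
\end{equation}
Let $A$ be the set of fractional jobs $j$ with $s\{p>p_j\}>s\{q>q_j\}$, and let $B$ contain the other fractional jobs.

\begin{lemma}\label{lem:chains}
Both $A$ and $B$ are chains in the componentwise order of the pairs $(p_j,q_j)$. For every $b\in\cB$, a fractional job with $p_j\le\alpha_b$ and $q_j\ge\beta_b$ lies in $A$, and one with $p_j\ge\alpha_b$ and $q_j\le\beta_b$ lies in $B$.
\end{lemma}

\begin{proof}
A fractional job $j$ has $g_c(j)>0$ for some $c$. If $p_j<\alpha_c$ and $q_j>\beta_c$, then \eqref{eq:T} gives $s\{p>p_j\}\ge T\ge s\{q>q_j\}+s_j$, so $j\in A$. Symmetrically, $p_j>\alpha_c$ and $q_j<\beta_c$ imply $j\in B$. A job of the second kind with $p_j\le\alpha_b$ and $q_j\ge\beta_b$ would make $(\alpha_b,\beta_b)$ and $(\alpha_c,\beta_c)$ incomparable. This and the symmetric argument prove the second assertion.

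Now suppose that $j,l\in A$ satisfy $p_l<p_j$ and $q_l>q_j$. Whenever $g_c(j)>0$, we have $p_j<\alpha_c$ and $q_j>\beta_c$, and hence $g_c(l)>g_c(j)$. This contradicts Lemma~\ref{lem:dual}(b). The argument for $B$ is symmetric.
\end{proof}

\section{A rounding algorithm with sharp guarantees}\label{sec:round}

Algorithm~\ref{alg:round} rounds a minimal optimum by moving up one chain and down the other.

\begin{algorithm}[h]
\caption{Rounding method for \eqref{eq:P}}\label{alg:round}
\begin{algorithmic}[1]
\State Compute a minimal optimum $s$ and the sets $A$ and $B$
\State List $A$ by non-decreasing $e_j$, followed by $B$ by non-increasing $e_j$
\State Starting at 0, give the listed jobs consecutive intervals $[a_j,a_j+s_j)$
\State For $\omega\in[0,1)$, let $S_\omega$ contain the jobs with $s_j=1$ and the listed jobs whose interval meets $\omega+\mathbb Z$
\State \Return a set $S_\omega$ with smallest $F_\mu(S_\omega)$
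\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:round}
In the basic case, Algorithm~\ref{alg:round} finds in polynomial time a set $S$ with $|S|\le k$ and
\begin{enumerate}
\item[(i)] $C(S)\le\frac65\LP$;
\item[(ii)] $C(S)\le\LP+\frac12(W-\max_je_j)$;
\item[(iii)] $C(S)\le(1+22k^{-2/3})\LP$ if $k\ge1$.
\end{enumerate}
\end{theorem}

We analyse the random set $S=S_\omega$ for uniform $\omega$, in the general setting of \eqref{eq:P}. Job $j$ lies in $S$ with probability $s_j$. If the fractional jobs of a set $J$ are consecutive in the list, then
\begin{equation}\label{eq:bal}
S(J)\in\{\lfloor s(J)\rfloor,\lceil s(J)\rceil\}.
\end{equation}
In particular, $|S|\le k$. By Lemma~\ref{lem:chains}, each of $p$, $q$ and $e$ is non-decreasing along $A$ and non-increasing along $B$. So \eqref{eq:bal} applies to all the sets in \eqref{eq:T}.

Fix $b\in\cB$, drop the index from $\alpha_b,\beta_b,\tau_b$, and put $i=\lfloor T\rfloor$. Every outcome then satisfies
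\begin{equation}\label{eq:counts}
\begin{gathered}
S\{p>\alpha\},\,S\{q>\beta\}\le i+1,\qquad S\{p\ge\alpha\},\,S\{q\ge\beta\}\ge i,\\
\bar S\{e>\tau\}\le b-i,\qquad\bar S\{e\ge\tau\}\ge b-i-1.
\end{gathered}
\end{equation}
We bound the loss in $W_b$ in two ways. The first bound says that at most half a position is lost.

\begin{lemma}\label{lem:half}
For $b\in\cB$, we have $W_b(s)-\E W_b(S)\le\frac12\E\,\ell_{b+1}(S)$.
\end{lemma}

\begin{proof}
Let $m^-=\max\{S\{p>\alpha\},i\}$ and $m^+=\min\{S\{p\ge\alpha\},i+1\}$. By \eqref{eq:counts}, $m^-\le m^+$. Each of the two counts takes at most two consecutive integer values, so
\[
\E m^-=\max\{s\{p>\alpha\},i\}\le T\le\min\{s\{p\ge\alpha\},i+1\}=\E m^+.
\]
Choosing between $m^-$ and $m^+$ with an independent biased coin, we obtain a random set $U$ with
\[
S\cap\{p>\alpha\}\subseteq U\subseteq S\cap\{p\ge\alpha\},\qquad|U|\in\{i,i+1\},\qquad\E|U|=T.
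\]
Define $V$ in the same way from $q$ and $\beta$. Likewise, choose $Z$ between $\{e>\tau\}\setminus S$ and $\{e\ge\tau\}\setminus S$ with $|Z|\in\{b-i-1,b-i\}$ and $\E|Z|=b-T$. The quantity $\hat W=p(U)+q(V)+e(Z)$ satisfies
\[
\E\hat W=D_b(s;\alpha,\beta)=W_b(s).
\]
The excesses $\xi=|U|+|Z|-b$ and $\eta=|V|+|Z|-b$ lie in $\{-1,0,1\}$, have mean zero, and differ by at most one.

For a given outcome, let $J=U\cup Z$, and let $\pi(j)=p_j$ for $j\in S$ and $\pi(j)=e_j$ otherwise. Take one outcome with $\xi=1$ and another, marked by primes, with $\xi'=-1$. We claim that
\begin{equation}\label{eq:claim}
\min_{j\in J}\pi(j)\le\max_{j\notin J'}\pi'(j).
\end{equation}
Suppose instead that $\pi(j)>\pi'(j')$ for all $j\in J$ and $j'\notin J'$. Every $j\in J\setminus J'$ then has $\pi(j)>\pi'(j)$, which forces $j\in S'\setminus S$. Such a job is fractional and lies in $Z\setminus U'$. Thus $e_j\ge\tau$ and $p_j\le\alpha$, so $q_j\ge\beta$, and $j\in A$ by Lemma~\ref{lem:chains}.

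Let $j_1,j_2$ be successive members of $J\setminus J'$ in the list. By \eqref{eq:bal}, the numbers of jobs that $S$ and $S'$ select from $j_1$ to $j_2$ differ by at most one. Hence some $l\in S\setminus S'$ lies between them. Since $\pi(l)=p_l\le p_{j_2}=\pi'(j_2)$, we have $l\notin J$. Since $\pi'(l)=e_l\ge e_{j_1}=\pi(j_1)$, we have $l\in J'$. It follows that $|J'\setminus J|\ge|J\setminus J'|-1$. This contradicts $|J|-|J'|=2$ and proves \eqref{eq:claim}.

By \eqref{eq:claim}, there is a constant $\rho_1\ge0$ with two properties. If $\xi=1$, we can delete a job from $U$ or $Z$ and lose at most $\rho_1$. If $\xi=-1$, we can add a free job to $U$ or a fixed job to $Z$ and gain at least $\rho_1$. Exchanging the stages gives a constant $\rho_2\ge0$ for $\eta$, $V$ and $Z$. We show that in every outcome
\begin{equation}\label{eq:point}
W_b(S)+W_{b+1}(S)\ge2\hat W-\rho_1\xi-\rho_2\eta.
\end{equation}
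In each case we use the modified sets as a feasible solution of \eqref{eq:W}.
\begin{itemize}
\item If $\xi,\eta\ge0$, then $W_{b+1}(S)\ge\hat W$, and deletions give $W_b(S)\ge\hat W-\rho_1\xi-\rho_2\eta$.
\item If $(\xi,\eta)=(-1,0)$, then $W_b(S)\ge\hat W$ and $W_{b+1}(S)\ge\hat W+\rho_1$. The case $(0,-1)$ is symmetric.
\item If $\xi=\eta=-1$, then $W_b(S)\ge\hat W+\rho_1$ and $W_{b+1}(S)\ge\hat W+\rho_2$.
\end{itemize}
Taking expectations in \eqref{eq:point} and using $W_{b+1}(S)=W_b(S)+\ell_{b+1}(S)$ completes the proof.
\end{proof}

The second bound involves only the fractional jobs. Let $G_b$ be the largest value of $g_b(j)$ over these jobs, or zero if there are none.

\begin{lemma}\label{lem:local}
For $b\in\cB$, we have $W_b(s)-\E W_b(S)\le2G_b$.
\end{lemma}

\begin{proof}
Write $G=G_b$, fix an outcome $S$, and consider the intervals
\begin{gather*}
I_p=[S\{p>\alpha+G\},\,S\{p\ge\alpha-G\}],\qquad I_q=[S\{q>\beta+G\},\,S\{q\ge\beta-G\}],\\
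I_e=[b-\bar S\{e\ge\tau\},\,b-\bar S\{e>\tau\}].
\end{gather*}
Each meets $[i,i+1]$ by \eqref{eq:counts}. We show that they also meet one another.

Suppose that $J_1'\subseteq J_1$, $J_2'\supseteq J_2$, and $s(J_1)-s(J_2)\le m$ for an integer $m$. Suppose also that $J_1'\setminus J_2'$ contains no fractional job, and that the fractional jobs of $J_2\setminus J_1$ are consecutive. Then
\[
S(J_1')-S(J_2')\le S(J_1'\setminus J_2')-S(J_2\setminus J_1)<s(J_1\setminus J_2)-s(J_2\setminus J_1)+1\le m+1,
\]
so $S(J_1')-S(J_2')\le m$. We apply this three times:
\[
\begin{array}{ccccc|c}
J_1&J_1'&J_2&J_2'&m&\text{conclusion}\\\hline
p>\alpha&p>\alpha+G&q\ge\beta&q\ge\beta-G&0&\min I_p\le\max I_q\\
p>\alpha&p>\alpha+G&e>\tau&e>\tau&b-|J_2|&\min I_p\le\max I_e\\
e\ge\tau&e\ge\tau&p\ge\alpha&p\ge\alpha-G&|J_1|-b&\min I_e\le\max I_p
\end{array}
\]
In each row, $s(J_1)-s(J_2)\le m$ follows from \eqref{eq:T}, and every job in $J_1'\setminus J_2'$ has $g_b(j)>G$. By Lemma~\ref{lem:chains}, the fractional jobs of $J_2\setminus J_1$ lie in one chain. They form the intersection of a prefix and a suffix of that chain, so they are consecutive. Exchanging the stages gives the three remaining inequalities.

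Pairwise intersecting intervals with integer ends have a common integer. So there is $T'\in\{i,i+1\}$ in $I_p\cap I_q\cap I_e$. Take the $T'$ largest values $p_j$ of free jobs. By \eqref{eq:counts}, this choice either omits at most one value above $\alpha$ or includes at most one value below $\alpha$. As $T'\in I_p$, that value is within $G$ of $\alpha$. The chosen values therefore sum to at least $T'\alpha+\sum_{j\in S}(p_j-\alpha)^+-G$. The analogous bound holds for $q$. As $T'\in I_e$, the $b-T'$ largest values $e_j$ of fixed jobs sum to $(b-T')\tau+\sum_{j\notin S}(e_j-\tau)^+$. Hence $W_b(S)\ge D_b(S;\alpha,\beta)-2G$. Since $D_b$ is affine in its first argument, taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
The set $S_\omega$ changes only when $\omega$ reaches the fractional part of an interval end. There are thus at most $n+1$ sets to evaluate, and it suffices to bound $\E C(S)$. Summing Lemma~\ref{lem:half} over $b$ gives
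\[
\E C(S)-\LP\le\tfrac12\,\E\sum_{w\ge2}\ell_w(S).
\]
As $\ell_1(S)\ge\max_je_j$, this proves (ii). As $\ell_1(S)\ge\ell_2(S)$, equation \eqref{eq:cost} gives $C(S)\ge3\sum_{w\ge2}\ell_w(S)$. Hence $\E C(S)-\LP\le\frac16\E C(S)$, which is (i).

For (iii), we may assume that $\LP>0$ and $\lambda\le\LP/k$. Set $\alpha_b=\beta_b=0$ for $b\ge n$, so that $g_b=0$ there. The value $g_b(j)$ is 1-Lipschitz in each multiplier, so $g_b(j)\le g_c(j)+\tau_b-\tau_c$ for $c\ge b$. Averaging over $c=b,\dots,b+r-1$ and using Lemma~\ref{lem:dual}(b) gives
\[
G_b\le\lambda/r+\tau_b-\tau_{b+r-1}\qquad\text{for all integers }r\ge1.
\]
For $0\le c<h<n$, inequality \eqref{eq:super} gives $W-W_c(s)\ge(h-c)\tau_h$. Summing over $c$ shows that $\tau_h\le2\LP/h^2$, which also holds for $h\ge n$. With $r=\lceil\sqrt{h^3/(2k)}\rceil$, we obtain
\[
\sum_{b=h}^{2h-1}G_b\le\frac{h\lambda}{r}+(r-1)\tau_h\le\frac{2\sqrt2\,\LP}{\sqrt{kh}}.
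\]
Apply this to $h=h_0,2h_0,4h_0,\dots$, where $h_0=\lceil k^{1/3}\rceil$, and use $G_b\le\lambda$ for $b<h_0$. Then
\[
\sum_bG_b\le\Big(1+\frac{2\sqrt2}{1-2^{-1/2}}\Big)k^{-2/3}\,\LP\le11k^{-2/3}\,\LP,
\]
and (iii) follows from Lemma~\ref{lem:local}.
\end{proof}

No algorithm can have substantially better guarantees relative to $\LP$.

\begin{theorem}\label{thm:tight}
The largest value of $\OPT/\LP$ is $6/5$. For every $n\ge2$, some instance has $\OPT-\LP=\frac12(W-\max_je_j)>0$. There is a constant $c>0$ such that, for every $k\ge1$, some instance has $\OPT/\LP\ge1+ck^{-2/3}$.
\end{theorem}

\begin{proof}
Take $k=1$, one job $(p_j,q_j)=(1,0)$, and $n-1$ jobs $(0,1)$. A single job cannot move, so $\OPT=n(n+1)/2$. Freeing one job of each kind saves $n-1$, so $\LP\le\OPT-(n-1)/2$ by convexity. This matches Theorem~\ref{thm:round}(ii). For $n=2$ it gives the ratio $6/5$, as observed by \cite{bold}.

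For the last assertion, consider the four jobs $(0,7),(4,9),(9,4),(7,0)$. Table~\ref{tab} shows that $C(S)+\frac92|S|\ge88$ for all $S$. For $s=\frac12\bm1$, the construction in Lemma~\ref{lem:lp} gives position totals $16,13,7.5,3.5$. Hence $F(s)=78.5$ and $F(s)+\frac92s(N)=87.5$. This gives a gap for $k=2$, so assume that $k\ge3$.

\begin{table}[htb]\centering
\begin{tabular}{c|cccccccc}
$S$&$|S|\le1$&$\{1,2\}$&$\{2,3\}$&$\{1,3\}$&$\{1,4\}$&$\{1,2,3\}$&$\{1,2,4\}$&$N$\\\hline
$C(S)$&88&88&83&79&79&77&75&70
\end{tabular}
\caption{Costs of the four-job instance, up to the symmetry $j\mapsto5-j$.}\label{tab}
\end{table}

Let $m=\lfloor k^{1/3}\rfloor$. Take $m$ copies of the four jobs, adding $10a$ to all processing times in copy $a=1,\dots,m$. Let $r=\lceil(k-2m)/2\rceil$ and $\delta=9/(2r+1)$, and add a filler group of $2r$ jobs $(0,\delta)$ and $2r$ jobs $(\delta,0)$. The groups have disjoint ranges of processing times. By the construction in Lemma~\ref{lem:lp}, $F$ is therefore a constant plus the sum of the functions $F$ of the unshifted groups.

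In the filler group, the saving is $\delta x(4r-x)$, where $x$ is the smaller of the numbers of free jobs of the two kinds. Its increments decrease, and the $r$-th equals 9. Thus $C(S)+\frac92|S|$ is minimised on this group both by $r-1$ and by $r$ free pairs. Some convex combination of these two sets has total weight $k-2m$. Extend it by $\frac12$ on all other jobs to a vector $s$ with $s(N)=k$. By convexity, every $S$ with $|S|\le k$ satisfies
\[
C(S)\ge C(S)+\tfrac92(|S|-k)\ge F(s)+m/2\ge\LP+m/2.
\]
The filler jobs have total processing time at most 18, so $\LP\le C(\emptyset)=O(m^3+k)=O(k)$. The assertion follows.
\end{proof}

\section{An efficient approximation scheme}\label{sec:scheme}

\begin{theorem}\label{thm:scheme}
For every $\varepsilon\in(0,\frac12]$, a solution of \eqref{rec} with cost at most $(1+\varepsilon)\OPT$ can be found deterministically in $O(n\log n)+2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$ arithmetic operations.
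\end{theorem}

By Lemmas~\ref{lem:half} and~\ref{lem:local}, rounding loses little once the $O(1/\varepsilon)$ largest jobs have been declared free or fixed. To avoid trying all such declarations, we merge positions into blocks, which causes only a second-order error. Let $r\ge4$ be an integer and $h=r^2$. We prove a ratio of $1+O(1/h)$, so that $r=\Theta(\varepsilon^{-1/2})$ suffices. Assume that $W>0$. We make three modifications, none of which decreases $C(S)$ for any $S$.

\paragraph{Rounding the data.} Scale so that $\max_je_j=hn^2$, and round every processing time up to the set $\{(1+1/h)^a:a=0,1,\dots\}$. The cost of a solution grows by at most a factor $1+1/h$ plus a term $n(n+1)$, and thus by at most a factor $1+3/h$. Let $\Lambda=C(N)$ in the rounded instance. By \eqref{eq:cost} and \eqref{eq:two}, $\nu_S(a)\le2\sqrt{\Lambda/a}$ for all $S$. Call job $j$ \emph{large} if $e_j>\Lambda/h^2$. Taking $S=\emptyset$ shows that the set $L$ of large jobs has at most $2h$ members.

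\paragraph{Confining the large jobs.} Raise every processing time of a large job to at least $\theta=\Lambda/h^4$. This changes at most one value per large job. One such change increases $\nu_S(a)$ by zero or one for each $a$, because the old and new sorted lists interlace. The new function $\nu'_S$ thus satisfies $0\le\nu_S'-\nu_S\le2h$ and $\int(\nu_S'-\nu_S)\le2h\theta$. As $\nu_S'$ is non-increasing, $C(S)$ grows by at most
\[
\int_0^\infty\nu_S'(\nu_S'-\nu_S)\,da\le2h\int_0^\theta\big(2\sqrt{\Lambda/a}+2h\big)\,da\le9\Lambda/h.
\]
From now on we work with this instance. It has $C(S)\le3\Lambda$, and so
\begin{equation}\label{eq:decay}
\ell_w(S)\le6\Lambda/w^2\qquad\text{for all $S$ and $w$}.
\end{equation}
In particular, every sorted solution places all large jobs in the last $3h^2$ positions of both stages.

\paragraph{Averaging the weights.} Let $b_0=0$ and $b_{a+1}=\min\{n,\,b_a+\max\{1,\lfloor b_a/r\rfloor\}\}$ until $n$ is reached. The positions with weights $b_a+1,\dots,b_{a+1}$ form a \emph{block}. Replace each weight $w$ by the average $\bar w\le2w$ of its block, and define $\mu\ge0$ by $\sum_{b<w}\mu_b=\bar w$. Only the $O(r\log n)$ indices $b_a$ have $\mu_b>0$.

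The sorted solution attains all $W_b(S)$ simultaneously. Hence $F_\mu(S)=\sum_w\bar w\,\ell_w(S)$ is the least cost under the new weights when only $S$ may move. It is given by the integral in \eqref{eq:cost}, with $\Phi$ replaced by its linear interpolation $\bar\Phi$ at the points $b_a$. For an integer $x\in[b_a,b_{a+1}]$,
\[
0\le\bar\Phi(x)-\Phi(x)=\tfrac12(x-b_a)(b_{a+1}-x)\le b_a^2/(8h)\le\Phi(x)/h.
\]
Therefore
\begin{equation}\label{eq:avg}
C(S)\le F_\mu(S)\le(1+1/h)\,C(S).
\end{equation}

\begin{lemma}\label{lem:list}
In $2^{O(r\log^2r)}$ arithmetic operations, we can list subsets of $L$ so that $S\cap L$ is listed for some minimiser $S$ of $F_\mu$ over the sets of size at most $k$.
\end{lemma}

\begin{proof}
Only $m=O(r\log r)$ blocks meet the last $3h^2$ positions. A \emph{placement} assigns each large job one of these blocks in each stage. Its cost is computed with the averaged weights. Its \emph{signature} records the number of large jobs in each block and stage, and the number of large jobs that change block. There are at most $(2h+1)^{2m+1}=2^{O(r\log^2r)}$ signatures. Costs and signatures are additive over jobs, so dynamic programming finds a cheapest placement for each attainable signature. For each of these placements, list the set of large jobs that change block.

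Take the sorted solution of any minimiser, and replace its placement of the large jobs by the computed one with the same signature. The cost does not increase, and each block still receives the correct number of jobs in each stage. The set $S$ of all jobs that change block still has at most $k$ members. The other jobs can be put first in their blocks, in the same order in both stages. So $S$ is also a minimiser, and $S\cap L$ is listed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
For each listed set $R$ with $|R|\le k$, run Algorithm~\ref{alg:round} on the face $\cQ$ where $s=1$ on $R$ and $s=0$ on $L\setminus R$. Keep the resulting set with smallest $F_\mu$, and output its sorted solution for the original data.

No large job is fractional, so $G_b\le\Lambda/h^2$. Use Lemma~\ref{lem:local} for $b<h$, and Lemma~\ref{lem:half} with \eqref{eq:decay} for $b\ge h$. Since $\sum_{b<x}\mu_b\le2x$ for all integers $x\ge1$, splitting the second range at $h,2h,4h,\dots$ gives
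\[
\E F_\mu(S)-F_\mu(s)\le\frac{2\Lambda}{h^2}\sum_{b<h}\mu_b+3\Lambda\sum_{b\ge h}\frac{\mu_b}{b^2}\le\frac{4\Lambda}h+\frac{24\Lambda}h.
\]
By Lemma~\ref{lem:list} and \eqref{eq:avg}, the chosen set costs at most $(1+1/h)\min_{|S|\le k}C(S)+28\Lambda/h$. Together with the first two modifications and $\Lambda\le(1+3/h)\OPT$, this gives the ratio $1+O(1/h)$.

It remains to bound the running time. Group identical jobs outside $L$ into types, and give each large job its own type. There are $O(h^2\log^2(hn))$ types, and their data have encoding length polynomial in $h$ and $\log n$. Averaging within types preserves feasibility and both objectives of the linear programs. We may therefore take $s$ and the variables of \eqref{eq:W} to be constant on types, and we need \eqref{eq:W} only for $b\in\cB$. The programs then have size polynomial in $h$ and $\log n$.

Jobs of one type are consecutive in the list of Algorithm~\ref{alg:round}, and the cost of a set depends only on how many jobs of each type it contains. Rounding and evaluation can thus be done on these multiplicities, again in time polynomial in $h$ and $\log n$. Individual jobs are handled only when forming the types and writing the output, both of which are done by sorting. The total is $O(n\log n)+2^{O(r\log^2r)}(\log n)^{O(1)}$. Applying $xy\le x^2+y^2$ to the last term gives the stated bound.
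\end{proof}

\section{Excluding a fully polynomial scheme}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Problem \eqref{rec} is strongly NP-hard. Hence it has no fully polynomial time approximation scheme unless P${}={}$NP.
\end{theorem}

We pass through an auxiliary quadratic problem. Its input is a positive integer $d$ and $2m$ \emph{candidates}. Candidate $j$ has an integer centre $c_j>d$, a sign $\sigma_j\in\{-1,1\}$, and a profit $\gamma_j\in\frac1{4m}\mathbb Z$. Writing $[\cdot]$ for an indicator, put
\[
X_S(t)=\sum_{j\in S}\big([c_j-\sigma_jd>t]-[c_j>t]\big),\qquad Y_S(t)=\sum_{j\in S}\big([c_j+\sigma_jd>t]-[c_j>t]\big).
\]
The task is to minimise
\[
\Psi(S)=\tfrac12\sum_{t\in\mathbb Z}\big(X_S(t)^2+Y_S(t)^2\big)-\gamma(S)
\]
over sets $S$ of exactly $m$ candidates.

\begin{lemma}\label{lem:aux}
Deciding whether this minimum is at most a given number is NP-hard, even when all data are bounded by a polynomial in $m$.
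\end{lemma}

\begin{proof}
We reduce from independent set in planar graphs, which is NP-hard \citep{garey}. Every planar graph can be drawn in polynomial time on a grid of polynomial size with vertices as disjoint horizontal segments and edges as internally disjoint vertical segments, each meeting only the segments of its two ends \citep{rosenstiehl,tamassia}. Take such a drawing with positive coordinates, multiply them by 3, and extend every vertex segment one column to the right. Choose $d$ so that only columns in $\{1,\dots,d-2\}$ are used.

We turn the drawing into \emph{bars}, which are runs of consecutive cells in one row of a new grid. A vertex at height $a$ becomes a bar in row $4a-1$ with the same columns. An edge in column $c$ between heights $a<a'$ becomes the following $2(a'-a)$ bars:
\begin{itemize}
\item single cells in column $c$ of rows $4a+1$ and $4a+3$;
\item one bar in columns $c$ and $c+1$ of row $4a+4$;
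\item single cells in column $c+1$ of rows $4a+5,4a+7,\dots,4a'-3$.
\end{itemize}
Bars in the same row are separated by an empty cell. Call two bars adjacent if they share a column and their rows differ by at most 2. The resulting graph arises from the given one by inserting a positive even number of vertices into each edge. It is triangle-free, and every two inserted vertices raise the independence number by one. It therefore suffices to encode its independence number. Let $m$ be the number of bars.

Identify the cell in row $i$ and column $c\in\{0,\dots,d-1\}$ with $t=id+c$. Each bar has a \emph{left} candidate centred at its first cell and a \emph{right} candidate centred at the cell after its last. Their sign is $-1$ in rows $4a-1$, and $+1$ in rows $4a$ and $4a+1$. The \emph{marked} candidate of a bar is the left one in odd rows and the right one in even rows. For a set $I$ of bars, let $S_I$ contain the marked candidate of each bar in $I$ and the unmarked candidate of every other bar.

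Let $S^0$ be the set of right candidates. For a set $S$, let $\psi^\pm(t)$ be the number of its candidates with sign $\pm1$ and centre at most $t$, minus the same number for $S^0$. Then
\begin{equation}\label{eq:forms}
\begin{aligned}
X_S(t)-X_{S^0}(t)&=\psi^+(t)-\psi^+(t+d)+\psi^-(t)-\psi^-(t-d),\\
Y_S(t)-Y_{S^0}(t)&=\psi^+(t)-\psi^+(t-d)+\psi^-(t)-\psi^-(t+d).
\end{aligned}
\end{equation}
We call these quantities \emph{forms}. Suppose that $\psi^+$ and $\psi^-$ vanish in column $d-1$. Each then vanishes in all rows without candidates of its sign. Fix a column, and let $\zeta_i$ be the value of $\psi^++\psi^-$ in row $i$. Up to sign, and omitting zeros, the forms in this column are
\begin{equation}\label{eq:list}
\begin{gathered}
\zeta_{4a-1},\qquad\zeta_{4a},\qquad\zeta_{4a+1},\\
\zeta_{4a-1}-\zeta_{4a},\quad\ \zeta_{4a+1}-\zeta_{4a},\quad\ \zeta_{4a-1}+\zeta_{4a+1}-\zeta_{4a},\quad\ \zeta_{4a+1}+\zeta_{4a+3}.
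\end{gathered}
\end{equation}

For $S=S_I$, the value $\zeta$ is zero outside the bars. On a bar it is the indicator of membership in $I$ in odd rows, and one minus this indicator in even rows. The bars occurring in one form are pairwise adjacent, so there are at most two. Up to sign and a constant, the form counts how many of them lie in $I$. As $I$ ranges over independent sets, each form $\chi$ thus takes only the values $a_\chi$ and $a'_\chi$, which are equal or consecutive integers. Define
\[
\Pi(S)=\sum_\chi(\chi(S)-a_\chi)(\chi(S)-a'_\chi).
\]
Every term is a non-negative integer, and $\Pi(S_I)=0$ for independent $I$.

Conversely, let $\Pi(S)=0$. All forms in column $d-1$ then vanish. Induction on the row, using \eqref{eq:forms}, shows that $\psi^+$ and $\psi^-$ vanish in this column, so \eqref{eq:list} applies. Its first line forces $\zeta=0$ outside the bars. Hence $S$ contains exactly one candidate of each bar, that is, $S=S_I$ for some $I$. Any two adjacent bars occur together in a form in the second line, so $I$ is independent.

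Let $\iota(S)\le m$ be the number of marked candidates in $S$. The function $\frac12\Pi(S)-\iota(S)/(4m)$ is positive if $\Pi(S)>0$. Its minimum over $|S|=m$ is therefore $-1/(4m)$ times the independence number. Expanding $\Pi$ shows that this function equals $\Psi$ plus a constant, for polynomially bounded $\gamma_j\in\frac1{4m}\mathbb Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take an instance from Lemma~\ref{lem:aux}. Let $\kappa_j=\sum_l(d-|c_l-c_j|)^+$, summed over all candidates $l$, and let $\Gamma=\lceil\max_j(\kappa_j-\gamma_j)\rceil$. For an integer $K>2m$ to be chosen below, put
\[
\delta_j=\frac{\gamma_j-\kappa_j+\Gamma}{K(2d+1)}\ge0,\qquad d_j=d+\delta_j.
\]
We take $K$ large enough that all $\delta_j\le1$. Candidate $j$ becomes the job $(c_j-\sigma_jd_j,\,c_j+\sigma_jd_j)$. These processing times lie in $[0,R]$, where $R=\max_jc_j+d+1$. For each $x\in\{0,\dots,R\}$, add $K$ \emph{background} jobs $(x,H)$ and $K$ background jobs $(H,x)$. Here $H=Rn(n+1)+1$, and $n$ is the total number of jobs. With $M=K(R+1)$, set $k=2M+m$.

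If all background jobs are free, the cost is at most $HM(M+1)+Rn(n+1)$. If one is fixed, the values $H$ cannot fill the last $M$ positions in both stages, and the cost is at least $H(M(M+1)+1)$. An optimal set therefore contains all background jobs. By monotonicity, we may assume that its remaining part is a set $S$ of exactly $m$ candidates.

The background jobs contribute the same values to the two sorted lists of free jobs, and the candidates shift ranks by less than $K$. So for every centre $c_j$, both lists have the entry $c_j$ at some common rank. Replacing a fixed candidate $j$ by a free job $(c_j,c_j)$ therefore leaves the values $\ell_w$ unchanged. After all these replacements every job is free, and the cost is the sum of two nominal optimal values.

Let $P(t)$ count the values above $t$ in the multiset $\mathcal M$ consisting of all centres and the first-stage times of the background jobs. Let $\tilde X_S,\tilde Y_S$ be defined like $X_S,Y_S$, with $d_j$ in place of $d$ and with real $t$. The cost is
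\[
\int_0^\infty\big(\Phi(P+\tilde X_S)+\Phi(P+\tilde Y_S)\big)\,dt=\text{const}+\int_0^\infty P(\tilde X_S+\tilde Y_S)\,dt+\frac12\int_0^\infty(\tilde X_S^2+\tilde Y_S^2)\,dt,
\]
because $\int(\tilde X_S+\tilde Y_S)\,dt=0$. A candidate $j\in S$ contributes
\[
-\sum_{x\in\mathcal M}(d_j-|x-c_j|)^+=-K\big(d^2+(2d+1)\delta_j\big)-\kappa_j+O(m\delta_j)=-Kd^2-\Gamma-\gamma_j+O(m\delta_j)
\]
to the linear term. The functions $\tilde X_S,\tilde Y_S,X_S,Y_S$ are bounded by $m$ in absolute value, and each of the first two differs from its counterpart on a set of measure at most $\sum_j\delta_j$. As $|S|=m$, the cost equals a computable constant plus $\Psi(S)+O(m^3\max_j\delta_j)$.

A polynomially large $K$ makes the error smaller than $1/(8m)$. The values of $\Psi$ are multiples of $1/(4m)$, so a threshold for $\Psi$ translates into a threshold for the cost. Multiplying by $4mK(2d+1)$ makes all processing times polynomially bounded integers, which proves strong NP-hardness. The optimal value is then also a polynomially bounded integer, so a fully polynomial scheme would compute it in polynomial time.
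\end{proof}

\section{Conclusions}\label{sec:conc}

The linear relaxation of \eqref{rec} has an optimal solution whose fractional jobs form two chains. Rounding along these chains shows that the integrality gap is exactly $6/5$, as the experiments of \cite{bold} suggested, and that the worst gap for a recovery budget $k\ge1$ is $1+\Theta(k^{-2/3})$. The same rounding improves their factor 2 to $1+\varepsilon$ in $O(n\log n)$ arithmetic operations for every fixed $\varepsilon>0$. A fully polynomial scheme would imply P${}={}$NP.

We do not know whether the exponent $\varepsilon^{-1/2}\log^2(1/\varepsilon)$ can be reduced. Our results are theoretical, and it would be useful to compare Algorithm~\ref{alg:round} experimentally with the greedy heuristic of \cite{bold}.

\end{document}
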